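# Exact Reductions of the Motzkin-Straus Program Beyond Equitable Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Motzkin-Straus theorem expresses the clique number of a graph through a quadratic program on the standard simplex. Beretta, Torcinovich and Pelillo showed that those generalized Karush-Kuhn-Tucker (KKT) points of its parametric version which are constant on the classes of an equitable partition are described by a smaller program, with one variable per class. They asked for a version of this theorem without equitable partitions. We determine exactly which partitions admit such a reduction: for a non-regular graph, they are those in which nodes of the same class start equally many walks of each length. Three variables can then suffice for arbitrarily large graphs whose only equitable partition is discrete. We also prove that every graph on $n$ nodes, after a perturbation of spectral norm at most $\varepsilon n$, admits a reduction with $\exp(O(\varepsilon^{-2/3}\log(1/\varepsilon)))$ variables. This is optimal up to the constant in the exponent, whereas equitable partitions can require $\exp(\Omega(\varepsilon^{-2}))$ variables. Finally, we interpret the results in terms of replicator dynamics.

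## 1 Introduction

Let $G$ be a graph on $n$ nodes, with adjacency matrix $A$ and clique number $\omega(G)$. Motzkin and Straus [1] proved in 1965 that, for $c=0$, the quadratic program

$$\underset{x\in\Delta_n}{\text{maximize}}\quad x^\top(A+cI)x \tag{1}$$

on the standard simplex has value $1-1/\omega(G)$. Bomze [2] used $c=1/2$ to eliminate the maximizers that do not represent cliques, and varying $c$ is the basis of the annealing heuristic in [3]. These methods rely on replicator dynamics, whose stationary points are the *generalized KKT points* of Program (1).

Beretta, Torcinovich and Pelillo [4] studied these points by partitioning their support into $k$ classes on which they are constant. The total masses of the classes then form a KKT point of a program in $k$ variables, built from edge densities. Their Theorem 4 gives the converse, for every $c$, if the partition is equitable. They showed by example that some hypothesis is needed, and left open the problem of avoiding equitable partitions. We know of no stronger result for Program (1). The related reductions of linear and convex programs in [5–7] also rest on equitable partitions.

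In this paper, we solve that problem. After describing the reduced programs, we give a necessary and sufficient condition for a partition to admit a reduction that is exact for every $c$ (Theorem 1). The density matrix may need an explicit correction, and we determine when it can be kept (Theorem 2). We then consider a single value of $c$ (Theorem 3), and construct examples showing that the results are sharp and strictly extend [4].

Since a graph need not have any small exact reduction, we also allow a perturbation of $A$ of spectral norm at most $\varepsilon n$. In the worst case, the number of classes needed is then $\exp(\Theta(\varepsilon^{-2/3}\log(1/\varepsilon)))$, while the hypothesis of [4] forces $\exp(\Omega(\varepsilon^{-2}))$ classes (Theorems 4 and 5). For comparison, the weak regularity lemma needs $\exp(\Theta(\varepsilon^{-2}))$ classes [8, 9].

The combinatorial notions we use are classical. The walk partition was studied by Powers and Sulaiman [10], and main eigenvalues are surveyed in [11]. Graphs with two main eigenvalues and arbitrarily many degrees appear in [12]. Other borrowed tools are credited where they are used.

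## 2 Notation

We write $[k]=\{1,\dots,k\}$, $\mathbf 1$ for an all-ones vector, and $\operatorname{int}\Delta_k$ for the set of positive vectors in $\mathbb R^k$ with sum $1$. The norm of a matrix is its spectral norm. The orthogonal projection onto $\mathbf 1^\perp$ is $P_0$, and the *compression* of a symmetric matrix $M$ is the operator $P_0M$ on $\mathbf 1^\perp$.

Throughout, $S$ is a non-empty set of $s$ nodes, $A_S$ is the adjacency matrix of the induced subgraph $G[S]$, and $\mathcal P=\{V_1,\dots,V_k\}$ is a partition of $S$. Set $\Lambda=\operatorname{diag}(|V_1|,\dots,|V_k|)$. Let $Z$ be the $s\times k$ matrix whose $\ell$-th column equals $1/|V_\ell|$ on $V_\ell$ and $0$ elsewhere. Its range $\mathcal U$ consists of the vectors that are constant on each class, and $\Pi$ denotes the orthogonal projection onto $\mathcal U$. If $x=Zy$, then $y$ is the vector of *barycentric coordinates* of $x$. Note that $Z^\top Z=\Lambda^{-1}$ and $Z\Lambda\mathbf 1=\mathbf 1$.

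The partition is *equitable* for a symmetric matrix $M$ if $M\mathcal U\subseteq\mathcal U$. For $M=A_S$, this means that any two nodes of one class have equally many neighbors in each class.

## 3 Reduced Motzkin-Straus Programs

Generalized KKT points are defined by omitting the sign condition on the multipliers. By [4, Proposition 2], $x\in\Delta_n$ is such a point if and only if $((A+cI)x)_i$ is the same for all $i$ in the support of $x$. For a real symmetric matrix $M$ indexed by $S$, we therefore set

$$K(M,c)=\{x\in\mathbb R^S: x>0,\ \mathbf 1^\top x=1,\ (M+cI)x\in\mathbb R\mathbf 1\}.$$

Thus $K(A_S,c)$ is the set of generalized KKT points of Program (1) with support $S$. General matrices $M$ will be needed in Sect. 7.

Given a symmetric $k\times k$ matrix $R$, consider the program

$$\underset{y\in\operatorname{int}\Delta_k}{\text{maximize}}\quad y^\top(R+c\Lambda^{-1})y. \tag{2}$$

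Its KKT points are the $y\in\operatorname{int}\Delta_k$ with $(R+c\Lambda^{-1})y\in\mathbb R\mathbf 1$.

**Definition 1.** The matrix $R$ is *exact at $c$*, for $M$ and $\mathcal P$, if for every $y\in\operatorname{int}\Delta_k$

$$Zy\in K(M,c)\iff y\text{ is a KKT point for Program (2)}.$$

It is an *exact reduction* if it is exact at every $c\in\mathbb R$.

The *density matrix* is $D=Z^\top MZ$. In this language, [4, Theorem 4] states that $D$ is an exact reduction whenever $M=A_S$ and $\mathcal P$ is equitable.

It is convenient to regard $R$ as an operator on $\mathcal U$.

**Lemma 1.** *The formula $R=Z^\top BZ$ gives a bijection between symmetric operators $B$ on $\mathcal U$ and symmetric $k\times k$ matrices, under which $\Pi M|_{\mathcal U}$ corresponds to $D$. A vector $y\in\operatorname{int}\Delta_k$ is a KKT point for Program (2) if and only if $(B+cI)Zy\in\mathbb R\mathbf 1$.*

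*Proof.* The inverse map is given by $BZ=Z\Lambda R$. Hence $(B+cI)Zy=Z\Lambda(R+c\Lambda^{-1})y$, and $Z\Lambda$ is injective and sends $\mathbf 1$ to $\mathbf 1$. Finally, $Z^\top\Pi MZ=D$. ∎

## 4 Walk-Uniform Partitions

**Definition 2.** The *main space* of $M$ is $\mathcal M=\operatorname{span}\{M^t\mathbf 1:t\ge0\}$. The partition $\mathcal P$ is *walk-uniform* if $\mathcal M\subseteq\mathcal U$. The *walk partition* is the coarsest such partition: $i$ and $j$ share a class if $(M^t\mathbf 1)_i=(M^t\mathbf 1)_j$ for all $t$.

For $M=A_S$, the entry $(M^t\mathbf 1)_i$ counts the walks of length $t$ in $G[S]$ starting at $i$. It suffices to test $t\le k$, since $k+1$ vectors of $\mathcal U$ are linearly dependent. Every equitable partition is walk-uniform.

**Lemma 2.** *If $\mathcal P$ is walk-uniform, then $K(M,c)\cap\mathcal U\neq\emptyset$ for all large $c$. Conversely, if for every large $c$ some non-zero $x\in\mathcal U$ satisfies $(M+cI)x\in\mathbb R\mathbf 1$, then $\mathcal P$ is walk-uniform.*

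*Proof.* For $c>\|M\|$, the solutions of $(M+cI)x\in\mathbb R\mathbf 1$ are the multiples of $z(c)=\sum_{t\ge0}(-c)^{-t}M^t\mathbf 1$, the series familiar from [13]. This vector is positive for large $c$. The power series $(I-\Pi)z(c)$ in $1/c$ vanishes for all large $c$ if and only if all its coefficients vanish. ∎

For a walk-uniform partition, define

$$\mathcal W=\{u: M^tu\in\mathcal U\text{ for all }t\ge0\},\qquad \mathcal U'=\mathcal U\cap\mathcal W^\perp.$$

Then $\mathcal W$ is the largest $M$-invariant subspace of $\mathcal U$, and $\mathbf 1\in\mathcal M\subseteq\mathcal W$. The partition is equitable precisely when $\mathcal U'=\{0\}$.

**Lemma 3.** *Let $\mathcal P$ be walk-uniform, and let $B$ be a symmetric operator on $\mathcal U$ that agrees with $M$ on $\mathcal W$. Then $B$ preserves $\mathcal U'$, and for $x\in\mathcal U$:*

(a) *$(M+cI)x\in\mathbb R\mathbf 1$ if and only if $(B+cI)x\in\mathbb R\mathbf 1$ and $x\in\mathcal W$;*

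(b) *if $(B+cI)x\in\mathbb R\mathbf 1$ and $-c$ is not an eigenvalue of $B|_{\mathcal U'}$, then $x\in\mathcal W$.*

*Proof.* The operator $B$ preserves $\mathcal W$, so by symmetry it preserves $\mathcal U'$.

(a): If $(M+cI)x\in\mathbb R\mathbf 1$, then $\mathcal W+\mathbb Rx$ is an $M$-invariant subspace of $\mathcal U$, so $x\in\mathcal W$. Both implications now follow because $B=M$ on $\mathcal W$.

(b): Since $\mathbf 1\in\mathcal W$, the component of $x$ in $\mathcal U'$ is annihilated by $B+cI$, and so it is zero. ∎

Thus false KKT points can only arise from eigenvalues of $B$ on $\mathcal U'$, and these are ours to choose. The idea of the next proof is to place all of them where the reduced program has no KKT point.

**Theorem 1.** *Let $M$ be a real symmetric matrix indexed by $S$.*

(a) *If $\mathbf 1$ is not an eigenvector of $M$, then $\mathcal P$ admits an exact reduction if and only if it is walk-uniform.*

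(b) *If $\mathbf 1$ is an eigenvector of $M$, then $\mathcal P$ admits an exact reduction if and only if it is equitable.*

*For $M=A_S$, case* (b) *occurs precisely when $G[S]$ is regular.*

*Proof.* (a): Suppose $B$ corresponds to an exact reduction. As $c\to\infty$, the vector $c(B+cI)^{-1}\mathbf 1\in\mathcal U$ tends to $\mathbf 1$. For large $c$ its normalization therefore gives a KKT point for Program (2), and so lies in $K(M,c)$. By Lemma 2, $\mathcal P$ is walk-uniform.

Conversely, let $\mathcal P$ be walk-uniform. The compression of $M$ preserves $\mathcal W\cap\mathbf 1^\perp$, which contains the non-zero vector $P_0M\mathbf 1$. Hence it has an eigenvector $w\in\mathcal W\cap\mathbf 1^\perp$ that is not orthogonal to $P_0M\mathbf 1$. If $\theta$ is its eigenvalue, then

$$Mw=\theta w+\alpha\mathbf 1,\qquad \alpha=s^{-1}w^\top M\mathbf 1\ne0.$$

Let $B$ act as $M$ on $\mathcal W$ and as $\theta I$ on $\mathcal U'$. Writing $\Pi_{\mathcal W}$ for the orthogonal projection onto $\mathcal W$, the corresponding matrix is

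$$R=Z^\top\big(M\Pi_{\mathcal W}+\theta(I-\Pi_{\mathcal W})\big)Z. \tag{3}$$

Let $x=Zy$ with $y\in\operatorname{int}\Delta_k$. If $x\in K(M,c)$, then $y$ is a KKT point by Lemmas 3(a) and 1. If $y$ is a KKT point, then $(B+cI)x$ is orthogonal to $w$. Since $\mathbf 1^\top x=1$, we get

$$0=w^\top(B+cI)x=(\theta+c)\,w^\top x+\alpha.$$

As $\alpha\neq0$, this forces $-c\ne\theta$. Lemma 3 gives $x\in\mathcal W$ and then $x\in K(M,c)$.

(b): If $\mathcal P$ is equitable, then $\mathcal W=\mathcal U$, and $D$ is exact by Lemma 3(a). Conversely, let $B$ correspond to an exact reduction. Since $\mathbf 1/s\in K(M,0)$, we have $B\mathbf 1\in\mathbb R\mathbf 1$. Thus $\mathcal U\cap\mathbf 1^\perp$ has a basis of eigenvectors of $B$. Let $v$ be one of them, with eigenvalue $\theta$. For small $t\neq0$, the vector $\mathbf 1/s+tv$ gives a KKT point for Program (2) at $c=-\theta$. Exactness yields $(M-\theta I)v\in\mathbb R\mathbf 1$, so $Mv\in\mathcal U$. Hence $M\mathcal U\subseteq\mathcal U$. ∎

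For an equitable partition, Eq. (3) gives $R=D$, so we recover [4, Theorem 4].

**Corollary 1.** *The walk partition admits an exact reduction, and every partition admitting one refines it. If $-c$ is not an eigenvalue of $M|_{\mathcal M^\perp}$, then the reduced program accounts for all of $K(M,c)$. For $M=A_S$, this holds for every rational $c$ that is not an integer.*

*Proof.* The first claim follows from Theorem 1, since in case (b) the walk partition is $\{S\}$, which is equitable. If $x\in K(M,c)$, its component in $\mathcal M^\perp$ is annihilated by $M+cI$. Under the hypothesis on $c$, we get $x\in\mathcal M\subseteq\mathcal U$. Finally, rational eigenvalues of $A_S$ are integers. ∎

We can also say exactly when the density matrix needs no correction.

**Theorem 2.** *Let $\mathcal P$ be walk-uniform, and let $\Sigma$ be the set of eigenvalues of $\Pi M|_{\mathcal U'}$, so that $|\Sigma|\le k-\dim\mathcal M$. Then $D$ fails to be exact at $c$ if and only if $-c\in\Sigma$ and Program (2) with $R=D$ has a KKT point.*

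*Proof.* Lemma 3 applies to $B=\Pi M|_{\mathcal U}$. It shows that $D$ is exact at $c$ if $-c\notin\Sigma$, and also if Program (2) has no KKT point. In the remaining case, let $y$ be a KKT point and choose $0\ne v\in\mathcal U'$ with $Bv=-cv$. Since $v\perp\mathbf 1$, the vector $Zy+tv$ gives a KKT point for every small $t$. At most one of these vectors lies in $\mathcal W$, so at most one lies in $K(M,c)$. ∎

## 5 Fixed Values of the Parameter

The uniform vector on $S$ is a generalized KKT point if and only if $G[S]$ is regular; see [2] and [4, Proposition 4]. This is the case $k=1$ of the following result, in which nothing is assumed about the partition. The *degree* of a real number is its algebraic degree over $\mathbb Q$, taken to be infinite if the number is transcendental.

**Theorem 3.** *Let $M=A_S$, and let $\mathcal P$ be any partition of $S$ into $k$ classes.*

(a) *If $\mathcal P$ is not walk-uniform, then all $c$ with $K(M,c)\cap\mathcal U\ne\emptyset$ are roots of one non-zero integer polynomial of degree at most $k-1$.*

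(b) *Let $c$ have degree at least $k$, and let $y\in\operatorname{int}\Delta_k$. Then $Zy\in K(M,c)$ if and only if $\mathcal P$ is walk-uniform and $y$ is a KKT point for Program (2) with $R=D$.*

(c) *If $c$ has degree at least $k$ and $x\in K(M,c)$ takes exactly $k$ values on $S$, then its level sets form the walk partition.*

*Proof.* (a): The discrete partition is walk-uniform, so $s\ge k+1$. Consider the $s\times(k+1)$ matrix $[(M+tI)Z\Lambda\mid\mathbf 1]$, whose entries lie in $\mathbb Z[t]$. It has a non-trivial kernel at $t=c$ exactly when some non-zero $x\in\mathcal U$ satisfies $(M+cI)x\in\mathbb R\mathbf 1$. By Lemma 2, some minor $p(t)$ of order $k+1$ is not identically zero. It vanishes at every $c$ in question, and its degree is at most $k$. Its coefficient of $t^k$ is a minor of order $k+1$ of $[Z\Lambda\mid\mathbf 1]$. This matrix has rank $k$, so $\deg p\le k-1$.

(b): Put $x=Zy$ and $B=\Pi M|_{\mathcal U}$. If $x\in K(M,c)$, then $\mathcal P$ is walk-uniform by (a), and applying $\Pi$ gives $(B+cI)x\in\mathbb R\mathbf 1$.

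Conversely, assume these two conditions. The operator $B$ agrees with $M$ on $\mathcal M$ and preserves $\mathcal U\cap\mathcal M^\perp$. The latter space has a rational basis and dimension at most $k-1$. Since $\Pi M$ is a rational matrix, the eigenvalues of $B$ there have degree at most $k-1$, and $-c$ is not one of them. As in Lemma 3(b), we obtain $x\in\mathcal M$. Thus $Mx=Bx$ and $x\in K(M,c)$.

(c): Apply (b) to the partition into level sets, which therefore refines the walk partition. The proof of (b) also gives $x\in\mathcal M$, so $x$ is constant on each class of the walk partition. ∎

## 6 Application to Non-Equitable Partitions

Our examples come from a local modification of an equitably partitioned graph. In this section, $S$ is the whole set of nodes.

**Lemma 4.** *Let $Q=[q_{\ell m}]$ be a symmetric $k\times k$ matrix of positive integers with even diagonal. Let $v\in\mathbb Z^k$ satisfy $|v_\ell|\le q_{k\ell}$ for all $\ell$. For every large $N$ there is a graph, partitioned into $k$ classes of size $N$, such that $D=Q/N$ and, for $y\in\operatorname{int}\Delta_k$,*

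$$Zy\in K(A,c)\iff (Q+cI)y\in\mathbb R\mathbf 1\ \text{ and }\ v^\top y=0.$$

*Proof.* Let $V_\ell=\{\ell\}\times\mathbb Z/N\mathbb Z$. Join $(\ell,i)$ to $(\ell,j)$ if $i-j\in\{\pm1,\dots,\pm q_{\ell\ell}/2\}$. For $\ell<m$, join $(\ell,i)$ to $(m,j)$ if $i-j\in\{0,\dots,q_{\ell m}-1\}$. Every node of $V_\ell$ now has $q_{\ell m}$ neighbors in $V_m$.

For large $N$, there are $u,u'\in V_k$ at distance at least $3$. For each $\ell$ with $v_\ell>0$, choose $v_\ell$ neighbors $w\in V_\ell$ of $u'$, and replace each edge $u'w$ by $uw$. If $v_\ell<0$, transfer $-v_\ell$ neighbors from $u$ to $u'$ instead. Only the neighbor counts of $u$ and $u'$ change, by $v$ and $-v$ respectively, so $D=Q/N$. The vector $N(A+cI)Zy$ equals $((Q+cI)y)_\ell$ on $V_\ell$, except for an additional term $\pm v^\top y$ at $u$ and $u'$. The equivalence follows. ∎

**Proposition 1.** *Let $k\ge2$, and let $p$ be a non-zero integer polynomial of degree at most $k-1$. Some graph has a partition into $k$ classes that is not walk-uniform and for which $K(A,c)\cap\mathcal U\ne\emptyset$ if and only if $p(c)=0$.*

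*Proof.* Choose distinct positive even integers $b_1,\dots,b_k$ exceeding the moduli of the roots of $p$. After multiplying $p$ by a positive integer, partial fractions give

$$\frac{p(t)}{\prod_\ell(t+b_\ell)}=\sum_{\ell}\frac{v_\ell}{t+b_\ell},\qquad v\in\mathbb Z^k.$$

Apply Lemma 4 with $Q=\operatorname{diag}(b_1,\dots,b_k)+h\mathbf 1\mathbf 1^\top$, where $h$ is a large even integer. The condition $(Q+cI)y\in\mathbb R\mathbf 1$ says that $(c+b_\ell)y_\ell$ is independent of $\ell$. This common value is non-zero, because $y>0$ and the $b_\ell$ are distinct. The condition $v^\top y=0$ then becomes $p(c)=0$. Every real root does yield a positive $y$, by the choice of the $b_\ell$. As there are finitely many roots, Lemma 2 shows that the partition is not walk-uniform. ∎

Hence Theorem 3(a) is sharp. Moreover, the equivalence in Theorem 3(b) holds for all graphs and all partitions into $k$ classes *precisely* when $c$ has degree at least $k$.

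The next example shows that the gain over equitable partitions is unbounded, even with the uncorrected density matrix.

**Proposition 2.** *For every $N\ge40$, some graph on $3N$ nodes has no equitable partition other than the discrete one, but has a partition into three classes for which $D$ is an exact reduction.*

*Proof.* Use the construction of Lemma 4 with

$$Q=\begin{pmatrix}2&9&10\\9&4&11\\10&11&6\end{pmatrix},\qquad v=\begin{pmatrix}1\\-2\\1\end{pmatrix},\qquad u=(3,0),\quad u'=(3,20).$$

These two nodes are at distance at least $3$ for $N\ge40$. Let $(1,21)$ be the transferred node of $V_1$.

For $y\in\operatorname{int}\Delta_3$, the entry $((Q+cI)y)_\ell$ equals $\ell+(c-6)y_\ell$ plus a term independent of $\ell$. So a KKT point for Program (2) with $R=D$ requires $c\ne6$ and

$$y_\ell=\frac13+\frac{\ell-2}{6-c}.$$

This vector satisfies $v^\top y=0$. By Lemma 4, $D$ is an exact reduction.

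Now consider any equitable partition. Two nodes of one class have equally many neighbors in any union of classes. The degrees in $V_1,V_2,V_3$ are $21,24,27$, so each $V_\ell$ is such a union. Counting neighbors in $V_1$ shows that $u$ and $u'$ form singleton classes. Their neighborhoods in the cycle $G[V_1]$ are therefore unions of classes, with second coordinates $\{0,\dots,9,21\}$ and $\{20,22,\dots,29\}$. Each of these sets induces a graph with a unique isolated node, so $(1,20)$ and $(1,21)$ form singleton classes. Proceeding along the cycle, so does every node of $V_1$. Finally, distinct nodes of $V_2$, or of $V_3$, have distinct neighborhoods in $V_1$. The partition is thus discrete. ∎

For instance, $y=(1/6,1/3,1/2)^\top$ gives a KKT point of the original Motzkin-Straus program for all these graphs.

## 7 Arbitrary Graphs

The walk partition may itself be discrete. We now show that a small perturbation always brings the number of classes below a bound independent of the graph.

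**Definition 3.** An *$\varepsilon$-reduction* of $G[S]$ consists of a real symmetric matrix $M$ with $\|M-A_S\|\le\varepsilon s$, together with a partition of $S$ that admits an exact reduction for $M$.

The matrix $M$ need not be an adjacency matrix, but it must serve for all $c$ at once. In particular, for every $c$, each KKT point $y$ of the reduced program gives a vector $x=Zy$ such that $(A_S+cI)x$ is within Euclidean distance $\varepsilon s\|x\|_2$ of $\mathbb R\mathbf 1$. When the entries of $x$ are $O(1/s)$, the generalized KKT equations for $G$ thus hold with root mean square error $O(\varepsilon)$.

For the rest of this section we use the normalized inner product $\langle f,h\rangle=s^{-1}f^\top h$ and its norm $\|f\|$. This does not affect operator norms. The next proof combines spectral slicing, as in the Weyl–von Neumann theorem, with partitions into approximate level sets, as in spectral regularity lemmas [14]. The saving comes from using one vector per slice of the spectrum, however many eigenvalues it contains.

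**Theorem 4.** *For $0<\varepsilon\le1/2$, every graph $G[S]$ has an $\varepsilon$-reduction with at most $\exp(O(\varepsilon^{-2/3}\log(1/\varepsilon)))$ classes, where the implied constant is absolute.*

*Proof.* Put $\eta=\varepsilon/5$, $T=A_S/s$ and $g=P_0T\mathbf 1$, and let $C$ be the compression of $T$. Then $\|T\|\le1$, $\|g\|_\infty\le1$ and $\|Cf\|_\infty\le2\|f\|$. The squared eigenvalues of $C$ sum to at most $\operatorname{tr}T^2\le1$.

For $j\in\mathbb Z$, let $E_j$ be the spectral projection of $C$ for $[(j-\frac12)\eta,(j+\frac12)\eta)$. Let $r$ be the number of $j\ne0$ with $E_j\ne0$. If these indices are ordered by modulus, the $i$-th has $|j|\ge i/2$, and its interval contains an eigenvalue of modulus at least $i\eta/4$. Therefore $r^3\eta^2/48\le1$, and so $r\le4\eta^{-2/3}$.

Let $\mathcal X$ be spanned by $\mathbf 1$, the vectors $E_jg$ with $j\ne0$, and also $E_0g$ if $\|E_0g\|>\eta$. Write $f\in\mathcal X$ as $a\mathbf 1+f_0$ with $f_0\perp\mathbf 1$. Then $Tf\in ag+Cf_0+\mathbb R\mathbf 1$. The vector $g$ is within $\eta$ of $\mathcal X$. The operator $C$ is within $\eta/2$ of $\sum_jj\eta E_j$, which preserves $\mathcal X\cap\mathbf 1^\perp$. Hence

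$$\operatorname{dist}(Tf,\mathcal X)\le2\eta\|f\|\qquad(f\in\mathcal X). \tag{4}$$

Every $f\perp\mathbf 1$ with $E_0f=0$ equals $Ch$ for some $h$ with $\|h\|\le2\|f\|/\eta$, so $\|f\|_\infty\le4\|f\|/\eta$. Applied to $g-E_0g$, this gives $\|E_0g\|_\infty\le5/\eta$. Normalizing the non-zero spanning vectors of $\mathcal X$, we obtain an orthonormal basis consisting of $\mathbf 1$ and at most $r+1$ vectors with entries in $[-5/\eta^2,5/\eta^2]$.

Cut this range into intervals of length at most $\eta/\sqrt{r+1}$. Put two nodes in the same class if each of those vectors maps them into the same interval. The number of classes is

$$k\le\big(1+10\eta^{-3}\sqrt{r+1}\big)^{r+1}=\exp\big(O(\varepsilon^{-2/3}\log(1/\varepsilon))\big).$$

By the Cauchy–Schwarz inequality, $\|f-\Pi f\|\le\eta\|f\|$ for $f\in\mathcal X$. If $f_1$ is the orthogonal projection of $Tf$ onto $\mathcal X$, then Eq. (4) yields

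$$\|T\Pi f-\Pi f_1\|\le\|T(\Pi f-f)\|+\|Tf-f_1\|+\|f_1-\Pi f_1\|\le4\eta\|f\|\le\varepsilon\|\Pi f\|.$$

Thus the orthogonal projection $\Gamma$ onto $\Pi\mathcal X$ satisfies $\|(I-\Gamma)T\Gamma\|\le\varepsilon$. Consequently, the matrix

$$M=\Gamma A_S\Gamma+(I-\Gamma)A_S(I-\Gamma)$$

satisfies $\|M-A_S\|\le\varepsilon s$. It preserves $\Pi\mathcal X$, and $\mathbf 1\in\Pi\mathcal X\subseteq\mathcal U$. Its walk partition therefore has at most $k$ classes, and Corollary 1 concludes the proof. ∎

For the lower bound, we keep edge probabilities bounded by using imaginary parts of Riesz products, a device of Salem and Zygmund [15]. The last step uses the level-one inequality (see [16]), whose short proof we include.

**Theorem 5.** *There is an absolute constant $\gamma>0$ such that, for every sufficiently small $\varepsilon>0$, some graph has the following properties:*

(a) *every $\varepsilon$-reduction has at least $\exp(\gamma\varepsilon^{-2/3}\log(1/\varepsilon))$ classes;*

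(b) *every $\varepsilon$-reduction whose partition is equitable for $M$ has at least $\exp(\gamma\varepsilon^{-2})$ classes.*

*Proof.* Let $q$ be the largest power of $2$ with $\varepsilon\le10^{-7}q^{-3}$. Then $q=\Theta(\varepsilon^{-1/3})$, and we may assume $q\ge4$. Set

$$d=q^2,\quad N=d^3,\quad \delta=\frac1{100q^3},\quad \beta=\frac{\delta}{100},\quad \theta_j=(d+j)\delta\quad(j\in[d]).$$

Note that $d^3\delta^2=10^{-4}$ and $\varepsilon\le\beta/1000$.

*Construction.* Let $X$ consist of $q$ equally spaced real numbers with mean $0$ and mean square $1$. They have modulus less than $\sqrt3$, and their squared spacing is $12/(q^2-1)>12/d$. Give $\Xi=X^d\times\{\pm1\}^N$ the uniform probability measure, and call its coordinate functions $\varphi_1,\dots,\varphi_d,\zeta_1,\dots,\zeta_N$. Since $|X^d|$ is a power of $2$ exceeding $N$, there are orthonormal $\pm1$-valued functions $\psi_1,\dots,\psi_N$ depending only on $\varphi=(\varphi_1,\dots,\varphi_d)$, for example Walsh functions.

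Put $g=\delta\sum_j\varphi_j$, and define the kernels

$$\begin{aligned}
F_0(\xi,\xi')&=\sum_j\theta_j\varphi_j(\xi)\varphi_j(\xi')+g(\xi)+g(\xi'),\\
F(\xi,\xi')&=\operatorname{Im}\prod_j\big(1+\mathrm i\,\theta_j\varphi_j(\xi)\varphi_j(\xi')\big)+g(\xi)+g(\xi'),\\
H(\xi,\xi')&=\operatorname{Im}\prod_a\big(1+\mathrm i\,\beta\psi_a(\xi)\zeta_a(\xi')\big).
\end{aligned}$$

Kernels act on functions by averaging over $\xi'$. We have $|F|\le e^{18d^3\delta^2}+2\sqrt3\,d\delta<1.1$ and $|H|\le e^{N\beta^2/2}<1.1$. So the symmetric kernel $Y_0=F+H+H^*$ satisfies $|Y_0|\le4$.

Products of distinct $\varphi_j$ are orthonormal. Expanding $F$, we see that the non-zero eigenvalues of $F-F_0$ are, up to sign, products of at least three of the $\theta_j$. Hence

$$\|F-F_0\|\le(2d\delta)^3=8\cdot10^{-4}\delta. \tag{5}$$

To bound $H$, put $\Psi(\xi,\xi')=\sum_a\psi_a(\xi)\psi_a(\xi')$ and $\kappa=\operatorname{artanh}(\beta^2)\le2\beta^2$, so that $\kappa N\le1$. Orthonormality of the products of distinct $\zeta_a$ gives

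$$HH^*(\xi,\xi')=\sum_{|J|\text{ odd}}\ \prod_{a\in J}\beta^2\psi_a(\xi)\psi_a(\xi')=(1-\beta^4)^{N/2}\sinh\big(\kappa\Psi(\xi,\xi')\big).$$

The operator $\Psi$ is an orthogonal projection, and $\Psi(\xi,\cdot)^2$ has mean $N$ for every $\xi$. Also $|\sinh z-z|\le z^2$ for $|z|\le1$. The norm of a symmetric kernel is at most its largest absolute row mean, so

$$\|H\|^2\le\kappa+\kappa^2N\le4\beta^2. \tag{6}$$

Now let $S=\Xi\times[L]$, and regard all these functions and kernels as defined on $S$. Join distinct nodes independently with probabilities $\frac12+\frac18Y_0$. Since $\mathbb E\operatorname{tr}(A-\mathbb EA)^4=O(s^3)$, for large $L$ some outcome satisfies $\|A/s-(\frac12+\frac18Y_0)\|\le\varepsilon$, where $\frac12$ denotes a constant kernel. Fix this graph.

Consider an $\varepsilon$-reduction $(M,\mathcal P)$ with $k$ classes, and set $Y=(8M-4\,\mathbf 1\mathbf 1^\top)/s$. The main space $\mathcal M$ of $M$ is $Y$-invariant, and $\mathcal M\subseteq\mathcal U$ by Corollary 1. Using Eqs. (5) and (6), we have

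$$\|Y-Y_0\|\le16\varepsilon\le\beta/60,\qquad\|Y-F_0\|\le\delta/20. \tag{7}$$

(a): The compression $C_0$ of $F_0$ has the eigenvectors $\varphi_j$ with eigenvalues $\theta_j$, and vanishes on their orthogonal complement. By Eq. (7) and Weyl's inequality, the compression $C$ of $Y$ has a simple eigenvalue within $\delta/20$ of each $\theta_j$. Let $e_j$ be a corresponding unit eigenvector. For fixed $j$, write $e_j=\sum_ia_i\varphi_i+\rho_j$, with $\rho_j$ orthogonal to all $\varphi_i$. Since $\|(C_0-\theta_jI)e_j\|\le\delta/10$,

$$\sum_i(i-j)^2a_i^2+(d+j)^2\|\rho_j\|^2\le\frac1{100}. \tag{8}$$

It follows that $|a_j|\ge0.99$ and, by Cauchy–Schwarz, $\sum_{i\ne j}|a_i|\le\pi/(10\sqrt3)<0.19$.

As $F_0\mathbf 1=g$, the vector $\tilde g=P_0Y\mathbf 1$ is within $\delta/20$ of $g$. Therefore

$$|\langle\tilde g,e_j\rangle|\ge(0.99-0.19-0.05)\,\delta>0.$$

The space $\mathcal M\cap\mathbf 1^\perp$ is $C$-invariant and contains $\tilde g$, so it contains the spectral components of $\tilde g$. Since the eigenvalue of $e_j$ is simple, we get $e_j\in\mathcal M\subseteq\mathcal U$. The $e_j$ are orthonormal, and so Eq. (8) gives

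$$\sum_i\|\varphi_i-\Pi\varphi_i\|^2\le d-\sum_{i,j}\langle\varphi_i,e_j\rangle^2=\sum_j\|\rho_j\|^2\le\frac1{100d}.$$

Call a node *good* if $\sum_i(\varphi_i-\Pi\varphi_i)^2<3/d$ there. By Markov's inequality, at least a fraction $299/300$ of the nodes are good. The values of $\varphi$ at two good nodes of one class are at squared distance less than $12/d$, so they coincide. Each value of $\varphi$ is taken by a fraction $q^{-d}$ of the nodes. Hence $k\ge\frac{299}{300}\,q^{q^2}$, which proves (a).

(b): On good nodes, $\psi_a$ agrees with a $\pm1$-valued vector of $\mathcal U$. Thus $\|\Pi\psi_a\|^2\ge1-4/300>0.98$. The kernels $F$ and $H^*$ depend on their second argument only through $\varphi$, so they annihilate $\zeta_a$. Therefore $Y_0\zeta_a=H\zeta_a=\beta\psi_a$.

If $\mathcal P$ is equitable, then $\Pi$ commutes with $Y$, and Eq. (7) gives $\|\Pi Y_0-Y_0\Pi\|\le\beta/30$. Consequently,

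$$0.98\,\beta\le\langle\psi_a,\Pi Y_0\zeta_a\rangle\le\langle Y_0\psi_a,\Pi\zeta_a\rangle+\beta/30.$$

Bessel's inequality and $|Y_0|\le4$ give $\sum_a\|Y_0\psi_a\|^2\le16$. Summing over $a$ and applying Cauchy–Schwarz, we obtain

$$0.9\,\beta N\le4\Big(\sum_a\|\Pi\zeta_a\|^2\Big)^{1/2}. \tag{9}$$

Let $\nu_\ell=|V_\ell|/s$, and let $\mu_\ell\in\mathbb R^N$ be the mean of $\zeta=(\zeta_1,\dots,\zeta_N)$ on $V_\ell$, with Euclidean length $|\mu_\ell|$. Jensen's inequality and $\cosh z\le e^{z^2/2}$ give

$$\nu_\ell e^{|\mu_\ell|^2}\le\mathbb E\,e^{\mu_\ell^\top\zeta}\le e^{|\mu_\ell|^2/2},$$

where $\mathbb E$ is the average over $S$. Hence

$$\sum_a\|\Pi\zeta_a\|^2=\sum_\ell\nu_\ell|\mu_\ell|^2\le2\sum_\ell\nu_\ell\log(1/\nu_\ell)\le2\log k.$$

Since $\beta N=10^{-4}q^3$, Eq. (9) yields $\log k=\Omega(q^6)=\Omega(\varepsilon^{-2})$. ∎

## 8 Replicator Dynamics

The set $K(M,c)$ consists of the stationary points, in the interior of the simplex, of the replicator dynamics

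$$\dot x_i=x_i\big[((M+cI)x)_i-x^\top(M+cI)x\big].$$

An exact reduction therefore matches the stationary points in $\mathcal U$ with those of the replicator dynamics on $k$ strategies with payoff matrix $R+c\Lambda^{-1}$. The use of this correspondence for dimension reduction was proposed in [4], and Corollary 1 gives the least $k$ for which it is valid for all $c$.

For whole trajectories, equitability is necessary. Indeed, suppose the set $Z(\operatorname{int}\Delta_k)$ is invariant. Then $\dot x\in\mathcal U$ at each of its points, and dividing the $i$-th equation by $x_i$ gives $Mx\in\mathcal U$. These points span $\mathcal U$, so $\mathcal P$ is equitable. In the graphs of Proposition 2, the stationary points thus reduce to three variables, although no partition other than the discrete one defines an invariant set of this form.

## 9 Conclusion

We characterized the partitions for which the generalized KKT points of the parametric Motzkin-Straus program admit an exact reduction, answering the question in [4]. The walk partition is the unique coarsest one. We also determined, up to a constant factor in the exponent, how many classes are needed in the worst case after a small spectral perturbation, and showed that equitable partitions cannot attain this bound.

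Two questions remain. The matrix constructed in Theorem 4 has real entries, and we do not know whether the same bound holds with an adjacency matrix. In addition, the scale $\varepsilon s$ is informative only for dense graphs. For sparse graphs, it would be natural to measure the perturbation against the maximum degree.

## References

[1] Motzkin, T.S., Straus, E.G.: Maxima for graphs and a new proof of a theorem of Turán. Canad. J. Math. **17**, 533–540 (1965)

[2] Bomze, I.M.: Evolution towards the maximum clique. J. Global Optim. **10**, 143–164 (1997)

[3] Bomze, I.M., Budinich, M., Pelillo, M., Rossi, C.: Annealed replication: a new heuristic for the maximum clique problem. Discrete Appl. Math. **121**, 27–49 (2002)

[4] Beretta, G., Torcinovich, A., Pelillo, M.: On generalized KKT points for the Motzkin-Straus program. arXiv:2305.08519

[5] Grohe, M., Kersting, K., Mladenov, M., Selman, E.: Dimension reduction via colour refinement. arXiv:1307.5697

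[6] Mladenov, M., Kleinhans, L., Kersting, K.: Lifted convex quadratic programming. arXiv:1606.04486

[7] Zhu, B., Chen, Z.: Exact instance compression for convex empirical risk minimization via color refinement. arXiv:2602.00437

[8] Frieze, A., Kannan, R.: Quick approximation to matrices and applications. Combinatorica **19**, 175–220 (1999)

[9] Conlon, D., Fox, J.: Bounds for graph regularity and removal lemmas. Geom. Funct. Anal. **22**, 1191–1256 (2012)

[10] Powers, D.L., Sulaiman, M.M.: The walk partition and colorations of a graph. Linear Algebra Appl. **48**, 145–159 (1982)

[11] Rowlinson, P.: The main eigenvalues of a graph: a survey. Appl. Anal. Discrete Math. **1**, 445–471 (2007)

[12] Hayat, S., Koolen, J.H., Liu, F., Qiao, Z.: A note on graphs with exactly two main eigenvalues. Linear Algebra Appl. **511**, 318–327 (2016)

[13] Katz, L.: A new status index derived from sociometric analysis. Psychometrika **18**, 39–43 (1953)

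[14] Szegedy, B.: Limits of kernel operators and the spectral regularity lemma. arXiv:1003.5588

[15] Salem, R., Zygmund, A.: On a theorem of Banach. Proc. Natl. Acad. Sci. USA **33**, 293–295 (1947)

[16] O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
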